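\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\title{Complete Outcomes Do Not Improve the Current-Status Rate\\
of a Neural-Network Sieve Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The criterion that fits a neural network to current-status data is also used,
in Collaborating Networks, to learn a conditional distribution function from
exactly observed outcomes. We ask what the estimator gains from exact
observation. For a $\beta$-H\"older function of time and $d-1$ covariates, with
$\beta\ge1$ and $d\ge2$, its best worst-case rate is exactly
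$n^{-\beta/(2\beta+d)}$ whether subjects are examined once, repeatedly or
continuously, although complete data permit $n^{-\beta/(2\beta+d-1)}$. The lower
bound holds for every global maximizer, simultaneously over a range of
underparameterized sparse and dense architectures. It persists under a
monotonicity constraint and when a second network selects the thresholds.
Giving each of $Q$ time intervals its own network changes the complete-data
rate to $(nQ)^{-\beta/(2\beta+d)}$, which reaches the minimax rate only when $Q$
is of order $n^{1/(2\beta+d-1)}$.
\end{abstract}

\section{Introduction}

In a current-status study each subject is seen once, and the record shows only
whether the event has already happened \citep{sun}. Repeated visits give more
information, and continuous monitoring reveals the event time. One would expect
an estimator to become more accurate along this scale.

For an event time $Y$ and covariates $X\in[0,1]^{d-1}$, write
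\[
B(z)=I(Y<z),\qquad g_0(z,x)=P(Y<z\mid X=x).
\]
Current-status data contain $B(z)$ at one time $z$, and complete data contain it
at all times. If $g_0$ has smoothness $\beta\ge1$, the minimax $L_2$ rate is
$n^{-\beta/(2\beta+d)}$ in the first case \citep{plancade}. In the second case
time does not count as a dimension, and the rate is $n^{-\beta/(2\beta+d-1)}$.

\citet{wuzhou} estimate $g_0$ from current-status data by maximizing the
Bernoulli likelihood over rectified linear unit (ReLU) networks with input
$(z,x)$. They prove the upper bound
$n^{-\beta/(2\beta+d)}(\log n)^{4\beta/(2\beta+d)}$. They also observe that their
criterion is that of Collaborating Networks \citep{zhou}, where outcomes are
complete and $z$ is an artificial threshold that can be redrawn at will. The
same estimator is therefore used at both ends of the scale. Does it converge
faster when it is given the complete outcomes?

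We show that it does not. Its best worst-case rate is the current-status rate,
however many thresholds are used and even if an oracle chooses the architecture
from the range defined in Section~\ref{sec:method}. The loss is polynomial in
$n$ at every smoothness level $\beta\ge1$. For instance, if $Y$ has a Lipschitz
distribution function and $X$ is an irrelevant covariate, the best worst-case
rate from uncensored data is $n^{-1/3}$. The reason is that a network can spend a
fixed fraction of its parameters on fitting noise as a function of one
covariate. That noise is positively correlated across thresholds, so averaging
over thresholds does not remove it. We also find the exact rate when the time
axis is shared among $Q$ separately fitted networks, for any number of
examinations.

Earlier results on network estimators of conditional distributions are mostly
upper bounds. \citet{padilla} fit a separate network at every threshold and
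obtain the complete-data rate up to logarithms. Bounds in which the auxiliary
input counts as a dimension arise for quantile-process and generative networks
\citep{gshen,chai}. Our result shows that, for the threshold criterion, this
extra dimension belongs to the estimator and cannot be removed by a better
analysis. The closest lower bound that we know is due to \citet{fan}, who exhibit
an approximate empirical risk minimizer with large error in network regression.
Suboptimality of minimum contrast estimators goes back to \citet{birge}.
\citet{kur} bound the error of least squares over convex classes from below by
comparing local and global complexity, and explain why narrow spikes at the data
points are an obstacle. We make a comparison of this kind, and exclude spikes by
using the fact that the entropy of a network class and the number of bits it can
store have the same order. Entropy bounds that are sharp up to constants are due
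to \citet{ou}. Our network constructions adapt bit extraction
\citep{bartlett,zshen}, approximate multiplication \citep{lu} and multiscale
coding \citep{siegel}. Least-squares upper bounds without logarithmic factors
were obtained by \citet{ou} and \citet{nagler}, and we claim no new idea in
removing the logarithm here.

Section~\ref{sec:method} defines the observation schemes and the estimator.
Section~\ref{sec:one} gives the rate for one network, and
Section~\ref{sec:many} gives the rate for several.

\section{Neural-Network Estimation under Repeated and Complete Observation}
\label{sec:method}

Let $d\ge2$ and take $[0,1]$ as the time window. A \emph{schedule} is a random
probability measure $\pi$ on $[0,1]$ that is conditionally independent of $Y$
given $X$. An observation $O$ consists of $X$, $\pi$ and the values of $B$ on the
support of $\pi$. A point mass $\pi$ gives current-status data, the empirical
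measure of $m$ times gives $m$ examinations, and Lebesgue measure gives complete
observation on the window. From independent copies $O_1,\dots,O_n$ we form
\[
M_n(g)=\frac1n\sum_{i=1}^n\int
\bigl[B_i(z)\log g(z,X_i)+\{1-B_i(z)\}\log\{1-g(z,X_i)\}\bigr]\,\pi_i(dz).
\]
For point masses this is the likelihood of \citet{wuzhou}. For Lebesgue measure
it is the Collaborating Networks criterion with uniform thresholds integrated
out.

Let $\mu$ be the law of $(Z,X)$ when $Z$ is drawn from $\pi$. We assume that, for
a constant $\kappa\ge1$, the density of $\mu$ is at most $\kappa$ and the density
of $X$ on $[0,1]^{d-1}$ is at least $1/\kappa$. Errors are measured by
\[
d_\mu^2(g,g_0)=\int(g-g_0)^2\,d\mu
\]
or by the Lebesgue $L_2$ norm $\|\cdot\|_2$ on $[0,1]^d$. We have
$d_\mu^2(g,g_0)\le\kappa\|g-g_0\|_2^2$, and the two distances are equivalent when
the density of $\mu$ is also bounded below.

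Following \citet{wuzhou}, fix $0<\epsilon<1/4$, assume
$2\epsilon<g_0<1-2\epsilon$ on $[0,1]^d$, and put
\[
\phi(u)=\epsilon+\frac{1-2\epsilon}{1+e^{-u}},\qquad
g_h=\phi\circ h,\qquad h_0=\phi^{-1}\circ g_0 .
\]
Fix $\beta\ge1$ and $R>0$. For $1\le k\le d$, let $\cP_k$ be the set of such $g_0$,
nondecreasing in $z$, for which $h_0$ depends only on the first $k$ coordinates of
$w=(z,x)$ and lies in the $\beta$-H\"older ball of radius $R$. This means that its
derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $R$, and those of
the top order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant
$R$. The full model is $\cP_d$.

Fix $\gamma\ge0$ and $F\ge1+\log(1/\epsilon)$, so that $|h_0|\le F-1$. For an
architecture $A=(D,N,S)$, let $\cH_A$ consist of the functions $h$ on $[0,1]^d$
with $\|h\|_\infty\le F$ that are computed by a ReLU network with at most $D$
hidden layers, at most $N$ units per hidden layer, and at most $S$ nonzero
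weights and biases, each of magnitude at most $S^\gamma$. Let $\cH_A^\uparrow$ be
the subclass that is nondecreasing in $z$. We call $A$ \emph{admissible} if
\[
D_0\le D\le\sqrt S,\qquad N\le S\le2DN^2,
\]
where $D_0$ is a sufficiently large constant. Its \emph{capacity} is
\[
H=SD\log S .
\]
The sparse networks of logarithmic depth from \citet{sh}, on which
\citet{wuzhou} build, are admissible for large $n$ and have $H=o(n)$ in the range
considered there. Fully connected networks with $D_0\le D\le2N^2$ are admissible
too. The estimator is $\hat g_n=g_{\hat h}$, where $\hat h$ maximizes $M_n(g_h)$ over
$\cH_A$ or $\cH_A^\uparrow$. Both classes are compact in the supremum norm, so
maximizers exist.

In Collaborating Networks the thresholds may come from a second network. Let
$\cF_A$ be the set of $f\in\cH_A$ with values in $[0,1]$ such that, for uniform $U$
and each $x$, the variable $f(U,x)$ has a density bounded by $\kappa$. Write $M_n^f$
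for the criterion in which $\pi_i$ is the law of $f(U,X_i)$ given $X_i$.

Below, $c$ and $C$ are positive constants that may change between occurrences.
Unless stated otherwise, they and the meaning of ``large $n$'' depend only on
$d,\beta,R,\epsilon,\kappa,\gamma$ and $F$. In particular they do not depend on the
number of examinations.

\section{Convergence Rate for One Network}
\label{sec:one}

Our main result identifies the rate under every schedule.

\begin{thm}\label{thm:one}
Let $1\le k\le d$ and $r_n=n^{-\beta/(2\beta+k)}$. The following statements hold
for large $n$.
\begin{enumerate}
\item[(a)] Let $g_0\in\cP_k$, and let $A$ be admissible with $Cnr_n^2\le H\le cn$.
With probability at least $1-7e^{-H}$, every maximizer over $\cH_A$ satisfies
\[
c\,\frac Hn\le d_\mu^2(\hat g_n,g_0)\le C\,\frac Hn .
\]
In particular, the rate $r_n$ is attained uniformly over $\cP_k$.
\item[(b)] There is $g_0\in\cP_k$, depending on $n$ but not on the schedule, such
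that with probability at least $1-\exp(-cnr_n^2)$,
\[
\|\hat g_n-g_0\|_2\ge c\,r_n
\]
simultaneously for all admissible $A$ with $H\le cn$ and all maximizers over
$\cH_A$ or $\cH_A^\uparrow$.
\item[(c)] With complete outcomes, the bound in (b) holds simultaneously also for
all $f\in\cF_A$ and all maximizers of $M_n^f$ over $\cH_A$ or $\cH_A^\uparrow$.
\end{enumerate}
\end{thm}

Because (b) and (c) are simultaneous, they cover any data-driven choice of
architecture in this range and any rule for training the second network within
$\cF_A$. They also show that, for $\beta\ge1$, the condition $\beta>d/2$ of
\citet{wuzhou} is necessary for a uniform $o_p(n^{-1/4})$ rate of this estimator,
even with complete data. The theorem concerns global maximizers. It makes no
claim about early stopping, penalties on the weights, or capacities above $cn$.

\medskip
{\em Proof.}
Steps 1--3 determine what the networks can represent. Step 4 shows that a network
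close to $h_0$ changes the log-likelihood by only a small multiple of $H$. Step 5
constructs a network that gains more, and Steps 6 and 7 draw the conclusions. Put
$\alpha=1/(2\beta+2)$. In Steps 2--6, $A$ is admissible and $H\ge n^\alpha$. Since
$H\le S^2$, this implies
\begin{equation}\label{eq:range}
n\le S^{2/\alpha},\qquad S\log n\le CH .
\end{equation}

\step{Step 1. Entropy.}
A network in $\cH_A$ has at most $(D+1)(N+d+1)^2\le S^C$ parameter positions. Its
depth and the positions of its nonzero parameters can thus be chosen in at most
$\exp(CS\log S)$ ways. Each affine map has absolute row sums at most
$(N+d+1)S^\gamma\le S^C$. By induction over the layers, $h$ is
$S^{CD}$-Lipschitz in $w$, and changing all parameters by at most $\delta$ changes
$h$ by at most $S^{CD}\delta$. Discretizing the nonzero parameters bounds the
covering numbers by
\begin{equation}\label{eq:entropy}
\log\mathcal N(\delta,\cH_A,\|\cdot\|_\infty)\le C\{H+S\log(1/\delta)\},
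\qquad0<\delta<1 .
\end{equation}
The same bound holds for any subclass, with centers in that subclass.

\step{Step 2. A network can store order $H$ bits.}
Write $\rho(u)=\max(u,0)$. Fix an integer $p$, and let $q\ge2$ and $1\le\ell\le q^p$
be integers. A map has \emph{size} $(q,\ell)$ if it is computed by a network of
width $O(q)$ and depth $O(\ell)$ with parameters of magnitude $q^{O(1)}$. The
implied constants may depend on $p$. Values are carried through a layer by
$u=\rho(u)-\rho(-u)$.

First, the integer part has size $(q,1)$ on the set of $u\in[0,q^p)$ whose
fractional part is at most $1-q^{-p}$. Indeed, the ramp
$\chi(u)=\rho(q^pu+1)-\rho(q^pu)$ equals $1$ for $u\ge0$ and $0$ for $u\le-q^{-p}$.
For $u<q^{r+1}$ in that set, therefore,
\[
\lfloor u/q^r\rfloor=\sum_{i=1}^{q-1}\chi(u-iq^r).
\]
Subtract $q^r\lfloor u/q^r\rfloor$, which preserves the fractional part, and
proceed through $r=p-1,\dots,0$. With a larger $p$, this also gives exact division
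with remainder by a fixed integer, for integers of magnitude $q^{O(1)}$.

Next we claim that
\begin{equation}\label{eq:table}
\text{every map }\{0,\dots,q^2\ell^2\lfloor\log_2q\rfloor-1\}\to\{0,1\}
\text{ has size }(q,\ell).
\end{equation}
By division, convert the input to nonnegative integers $(j_1,\dots,j_5)$ with
$j_1,j_2<q$, $j_3,j_4<\ell$ and $j_5<\lfloor\log_2q\rfloor$. For fixed
$(j_1,\dots,j_4)$, regard the prescribed bits as the binary digits of an integer
$e_{j_4}<q$. For fixed $(j_1,j_2,j_3)$, encode these $\ell$ integers as
\[
v_{j_1j_2j_3}=\sum_{r=0}^{\ell-1}2e_r(2q)^{-r-1}\in[0,1).
\]
For integers we have $I(i=j)=\rho(1-|i-j|)$. The identity
\begin{equation}\label{eq:lookup}
v_{j_1j_2j_3}=\sum_{r<\ell}\sum_{i<q}
\rho\Bigl\{I(j_1=i)+I(j_3=r)-2+\sum_{i'<q}v_{ii'r}I(j_2=i')\Bigr\}
\end{equation}
holds for any array with entries in $[0,1]$. Evaluating it for one $r$ at a time
retrieves the code $v$ with size $(q,\ell)$. Now $qv=e_0+v'/2$, where $v'\in[0,1)$ is
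the code of $e_1,\dots,e_{\ell-1}$. Hence $e_0=\lfloor qv\rfloor$ and $v'=2qv-2e_0$
are obtained with size $(q,1)$. In $\ell$ such rounds we accumulate
\[
e_{j_4}=\sum_{r<\ell}q\,\rho\{I(j_4=r)-1+e_r/q\}.
\]
A final use of \eqref{eq:lookup}, with $\ell=1$, maps $(e_{j_4},j_5)$ to the required
binary digit. This proves \eqref{eq:table}.

We now place these maps inside $\cH_A$. Let $N_*=\lfloor\sqrt{S/(8D)}\rfloor$, which
is at least $S^{1/4}/4$ for large $n$. Let $\cH_A^-$ be the class of networks of
width at most $N_*$, with between one and $D$ hidden layers, parameters in
$[-1,1]$, and supremum norm at most $F-1$. Two of them can be padded to equal depth
and run side by side. The result has width at most $2N_*\le N$ and at most
$8DN_*^2\le S$ parameters. Consequently
\begin{equation}\label{eq:sum}
h_1,h_2\in\cH_A^-,\quad\|h_2\|_\infty\le1
\quad\Longrightarrow\quad h_1+h_2\in\cH_A .
\end{equation}

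Large parameters can be exchanged for depth, as in \citet{ou}. Suppose that a
network of width at most $N_*$ has $L$ affine maps with parameters at most $N_*^b$,
for an integer $b$. Divide all weights by $N_*^b$ and the biases of the $r$th map
by $N_*^{br}$. This divides the output by $N_*^{bL}$. Form $\lfloor N_*/2\rfloor$
copies of its positive part and of its negative part. Each further layer can
multiply these by $\sqrt{N_*}$, using weights
$\sqrt{N_*}/\lfloor N_*/2\rfloor\le1$. So $2bL$ further layers restore the output,
with all parameters in $[-1,1]$.

From now on let
\[
q=\lfloor cN_*\rfloor,\qquad\ell=\lfloor cD\rfloor,\qquad
J=q^2\ell^2\lfloor\log_2q\rfloor\asymp H,
\]
with $c$ small and $D_0\ge1/c$. For large $n$ we have $\ell\le q^3$, $J\le q^9$ and,
by \eqref{eq:range}, $n\le q^{10/\alpha}$. Only a fixed exponent $p$ is therefore
needed below. For $c$ small enough, every map of size $(q,\ell)$ that we construct
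belongs to $\cH_A^-$ once it is clipped to $[-F+1,F-1]$.

\step{Step 3. Approximation.}
Let $\Pi_0,\Pi_1,\dots$ be nested partitions of $[0,1)^d$ with
$|\Pi_{i+1}|\ge2|\Pi_i|$, where $\Pi_i$ cuts each coordinate into equal intervals
whose number is a power of two not exceeding $2^i$. Suppose that
$\|h_0-P_i\|_\infty\le C2^{-i\beta}$, where $P_i$ is a polynomial of degree less
than $\beta$ on each cell of $\Pi_i$. Let $L$ be the largest index with
$|\Pi_L|\le J$, so that $2^L\le q^9$. We show that
\begin{equation}\label{eq:approx}
a:=\min_{h\in\cH_A^-}\|h-h_0\|_2\le C2^{-L\beta}.
\end{equation}

Put $P_{-1}=0$. On a cell of $\Pi_i$, in local coordinates $u\in[0,1)^d$,
equivalence of norms on polynomials gives
\[
P_i-P_{i-1}=C2^{-i\beta}\sum_{|\nu|<\beta}\theta_\nu u^\nu,\qquad|\theta_\nu|\le1,
\]
with coefficients depending on the cell. Expand each coefficient as
$\sum_{s\ge1}\pm2^{-s}$ and keep $s_i=\lceil(\beta+1)(L-i)\rceil+1$ terms. This
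changes $P_L=\sum_{i\le L}(P_i-P_{i-1})$ by at most
\[
C\sum_{i\le L}2^{-i\beta}2^{-(\beta+1)(L-i)}\le C2^{-L\beta}.
\]
For each $(i,\nu,s)$, the sign is a function of the cell index. By
\eqref{eq:table} it has size $(q_i,\ell)$, where
\[
q_i=\bigl\lceil\max\{2^{1-(L-i)/2}q,\sqrt q\}\bigr\rceil,
\]
because $\ell\le q_i^6$ and
$q_i^2\ell^2\lfloor\log_2q_i\rfloor\ge2^{-(L-i)}J\ge|\Pi_i|$. In parallel these
networks have width $O(\sum_is_iq_i)=O(q+L^2\sqrt q)=O(q)$.

Let $q'=\lceil\sqrt q\rceil$. Discard the points at which some $2^Lw_j$ has
fractional part above $1-2^{-2L\beta}$, a set of measure at most $d2^{-2L\beta}$.
Elsewhere the fractional part of $2^iw_j$ is at most $1-2^{-L-2L\beta}$ for all
$i\le L$. The cell index and local coordinates at each level are then computed
exactly with size $(q',1)$.

The monomials can also be computed with size $(q',1)$, to accuracy $2^{-L\beta}$.
To see this, let $P$ be the piecewise linear interpolant of $u(1-u)$ at the
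multiples of $1/q'$, and let $T(u)$ be the distance from $q'u$ to the nearest even
integer. Both have size $(q',1)$ on $[0,1]$, and
\[
u(1-u)=P(u)+(q')^{-2}T(u)\{1-T(u)\}.
\]
Iterating $r$ times approximates $u^2$ within $q^{-r}$, so a bounded $r$ suffices.
Products follow from $uv=2\{(u+v)/2\}^2-u^2/2-v^2/2$, with clipping to $[0,1]$ after
each multiplication. Finally, a sign $2e-1$, $e\in\{0,1\}$, times a number
$v\in[0,1]$ equals $2\rho(e+v-1)-v$. Summing all terms and clipping gives a member of
$\cH_A^-$ that is within $C2^{-L\beta}$ of $h_0$ off the discarded set and within
$2F$ on it. This proves \eqref{eq:approx}.

For $g_0\in\cP_k$, let $\Pi_i$ cut each of the first $k$ coordinates into $2^i$
pieces and use Taylor polynomials. Then
\begin{equation}\label{eq:holder}
a\le CH^{-\beta/k}.
\end{equation}

\step{Step 4. Bounds on the likelihood ratio.}
Write $\Lambda(b,u)=b\log\phi(u)+(1-b)\log\{1-\phi(u)\}$. For measurable $h$ with
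$|h|\le F$, define $\Delta(h)=d_\mu^2(g_h,g_0)$,
\[
\zeta_h(O)=\int\bigl[\Lambda\{B(z),h(z,X)\}-\Lambda\{B(z),h_0(z,X)\}\bigr]\pi(dz),
\]
and
\[
G_n(h)=\sum_{i=1}^n\zeta_h(O_i)=n\{M_n(g_h)-M_n(g_0)\}.
\]
On $[-F,F]$ the derivative $\phi'$ lies between positive constants, and the first
two derivatives of $\Lambda(b,\cdot)$ are bounded. Also $-E\zeta_h$ is the
$\mu$-integral of a Kullback--Leibler divergence between Bernoulli laws with
parameters in $[\epsilon,1-\epsilon]$. Together with Jensen's inequality, this gives
\[
|\zeta_h|\le C,\qquad E\zeta_h^2\le C\Delta(h),\qquad
c\Delta(h)\le-E\zeta_h\le C\Delta(h).
\]
Since $e^u\le1+u+u^2e^{|u|}$, there are $\lambda_0,C_1>0$ such that, for all
$\lambda\ge1$,
\begin{equation}\label{eq:mgf}
Ee^{\lambda_0G_n(h)}\le e^{-cn\Delta(h)},\qquad
Ee^{\pm\lambda G_n(h)}\le\exp\{e^{C_1\lambda}n\Delta(h)\}.
\end{equation}
By \eqref{eq:range} and \eqref{eq:entropy}, $\cH_A$ has a $1/n$-net with at most
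$e^{C_2H}$ elements. Moving to the nearest element changes $G_n$ and $n\Delta$ by at
most $C$.

Apply Markov's inequality and the first bound in \eqref{eq:mgf} on this net. With
probability at least $1-e^{-H}$, we get $G_n(h)\le CH-cn\Delta(h)$ for all
$h\in\cH_A$. If $h^*$ attains the minimum in \eqref{eq:approx}, the second bound gives
$G_n(h^*)\ge-H-Cna^2$ with the same probability. Hence, with probability at least
$1-2e^{-H}$, every maximizer over $\cH_A$ satisfies
\begin{equation}\label{eq:upper}
\Delta(\hat h)\le C(a^2+H/n).
\end{equation}

Now let $K\ge1$ and $\eta>0$ be arbitrary constants. The second bound in
\eqref{eq:mgf} and a union bound show that, with probability at least $1-2e^{-KH}$,
\[
|G_n(h)|\le\frac{(C_2+K)H}{\lambda}+e^{C_1\lambda}\{n\Delta(h)+C\}
\quad\text{for all }h\in\cH_A .
\]
Take $\lambda=\max\{1,3(C_2+K)/\eta\}$ and $c_1=\eta e^{-C_1\lambda}/3$. For $n$ large,
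depending also on $K$ and $\eta$, we obtain on this event
\begin{equation}\label{eq:ceiling}
h\in\cH_A,\quad\Delta(h)\le c_1H/n\quad\Longrightarrow\quad|G_n(h)|\le\eta H .
\end{equation}
This covers networks with narrow spikes at the data points. The freedom to take
$\eta$ arbitrarily small will absorb the unequal constants in
\eqref{eq:entropy} and \eqref{eq:table}.

\step{Step 5. Fitting noise along one covariate.}
We claim that for each $K\ge1$ there are $\eta,c_0>0$ with the following property.
If $n$ is large, $H\le c_0n$ and $h^*\in\cH_A^-$ is nonrandom, then with probability
at least $1-3e^{-KH}$ there is $h^+\in\cH_A$ such that
\begin{equation}\label{eq:gain}
h^+-h^*\text{ depends only on }x_1,\qquad G_n(h^+)\ge G_n(h^*)+4\eta H .
\end{equation}

Divide the range of $x_1$ into $J$ equal intervals. Call an interval \emph{full} if
it contains the first covariate of at least $n/(4\kappa J)$ subjects. If fewer than
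$J/2$ are full, then some $\lceil J/2\rceil$ intervals together receive less than a
quarter of their expected count, and that expectation is at least $n/(2\kappa)$. By
Chernoff's bound this has probability at most $2^Je^{-n/(8\kappa)}$, which is at most
$e^{-KH}$ when $c_0$ is small.

Condition on all $(X_i,\pi_i)$. For a nonrandom $t\in(0,1]$, to be chosen below, put
\[
\xi_i=\zeta_{h^*+t}(O_i)-\zeta_{h^*-t}(O_i).
\]
The coefficient of $b$ in $\Lambda(b,u)$ has a derivative lying between positive
constants on $[-F,F]$. Up to a term fixed by the conditioning, therefore,
\[
\xi_i=\int B_i(z)\psi(z,X_i)\,\pi_i(dz),\qquad ct\le\psi\le Ct .
\]
For $z\le z'$, the conditional covariance of $B_i(z)$ and $B_i(z')$ is
$g_0(z,X_i)\{1-g_0(z',X_i)\}\ge4\epsilon^2$. In conditional moments, then,
\begin{equation}\label{eq:variance}
\operatorname{Var}(\xi_i)\ge ct^2,\qquad|\xi_i-E\xi_i|\le Ct .
\end{equation}
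The lower bound holds for every $\pi_i$. This is why more thresholds do not help.

Let $\Xi_j$ be the sum of the $\xi_i$ over the subjects in interval $j$. These sums
are conditionally independent. For a full interval, the standard deviation
$\sigma_j$ of $\Xi_j$ is at least $ct\sqrt{n/J}$. By the Berry--Esseen theorem, the
distribution function of $\Xi_j$ differs from that of the normal law with the same
mean and variance by at most
$C\sigma_j^{-3}\sum_iE|\xi_i-E\xi_i|^3\le Ct/\sigma_j$. Whatever the mean, for
$\theta>0$,
\[
P\bigl(|\Xi_j|\le\theta t\sqrt{n/J}\bigr)\le C\bigl(\theta+\sqrt{J/n}\bigr).
\]
The probability that this event occurs in at least $J/4$ full intervals is at most
\[
2^J\bigl\{C(\theta+\sqrt{J/n})\bigr\}^{J/4}\le e^{-KH},
\]
provided that $\theta$ and $c_0$ are small enough in terms of $K$. Outside the two
exceptional events, $\sum_j|\Xi_j|\ge\theta t\sqrt{nJ}/4$.

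Let $s(x_1)\in\{-1,1\}$ be the sign of $\Xi_j$ on interval $j$. The bound on the second
derivative of $\Lambda$ gives
\[
G_n(h^*+ts)=\frac{G_n(h^*+t)+G_n(h^*-t)}2+\frac12\sum_j|\Xi_j|
\ge G_n(h^*)-C_3nt^2+\frac{\theta t\sqrt{nJ}}8 .
\]
Choose $t=\theta\sqrt{J/n}/(16C_3)$, which is at most one for small $c_0$. The gain
over $G_n(h^*)$ is then at least $\theta^2J/(256C_3)$. Since $J\asymp H$, we can fix
$\eta>0$ so that this is at least $5\eta H$.

Apply \eqref{eq:table} to $\lfloor Jx_1\rfloor$ and clip to $[-t,t]$. This gives a
function $\tilde s\in\cH_A^-$ of $x_1$ that equals $ts$ unless $x_1=1$ or the
fractional part of $Jx_1$ exceeds $1-1/n$. The exceptional set is nonrandom and has
measure $1/n$. The number of subjects in it is binomial with mean at most $\kappa$,
so it exceeds $y>\kappa$ with probability at most $(e\kappa/y)^y$. For $y=c\eta H$ and
large $n$, this is at most $e^{-KH}$. Each such subject changes $G_n$ by at most $C$,
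so replacing $ts$ by $\tilde s$ costs at most $\eta H$. By \eqref{eq:sum},
$h^+=h^*+\tilde s$ satisfies \eqref{eq:gain}.

\step{Step 6. The lower bound for a given architecture.}
Given $K$, take $\eta,c_0$ from Step 5 and then $c_1$ from Step 4. Suppose that
$H\le c_0n$ and that some $h^*\in\cH_A^-$ satisfies
\begin{equation}\label{eq:close}
\|h^*-h_0\|_2^2\le c_2H/n,\qquad c_2=c_1/\kappa .
\end{equation}
Since $\phi'\le1$, we have $\Delta(h^*)\le c_1H/n$. By \eqref{eq:ceiling} and
\eqref{eq:gain}, $G_n(h^+)\ge3\eta H$ with probability at least $1-5e^{-KH}$. Any
$\hat h$ that maximizes $M_n$ over $\cH_A$ to within $\eta H/n$ then has
$G_n(\hat h)\ge2\eta H$. A second use of \eqref{eq:ceiling} yields
\begin{equation}\label{eq:lower}
\Delta(\hat h)>c_1H/n,\qquad\|g_{\hat h}-g_0\|_2^2>c_2H/n .
\end{equation}
If $h^*$ is nondecreasing in $z$, so is $h^+$, and \eqref{eq:lower} holds for
maximization over $\cH_A^\uparrow$ as well.

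When $g_0\in\cP_k$ and $H\ge Cnr_n^2$ with $C$ large, \eqref{eq:holder} implies
\eqref{eq:close}. Thus \eqref{eq:upper} and \eqref{eq:lower} prove (a).

We next make the second inequality in \eqref{eq:lower} uniform over $f\in\cF_A$. Each
fixed $f$ defines a schedule that satisfies our assumptions with $\kappa^2$ in place
of $\kappa$, and we choose the constants accordingly. If $f,f'\in\cF_A$ and
$\|f-f'\|_\infty\le\delta$, then $B_i\{f(u,X_i)\}$ and $B_i\{f'(u,X_i)\}$ differ only
when $|f(u,X_i)-Y_i|\le\delta$. This set of $u$ has measure at most $2\kappa\delta$.
With the Lipschitz bound of Step 1,
\[
\sup_{h\in\cH_A}|M_n^f(g_h)-M_n^{f'}(g_h)|\le S^{CD}\delta .
\]
Take $\delta=S^{-CD}/n$. By \eqref{eq:range} and \eqref{eq:entropy}, $\cF_A$ has a
$\delta$-net with at most $e^{C_4H}$ elements, where $C_4$ does not depend on $K$. A
maximizer of $M_n^f$ maximizes $M_n^{f'}$ to within $2/n\le\eta H/n$ for some $f'$ in
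the net. Now fix $K=C_4+1$. A union bound shows that, under \eqref{eq:close}, the
second inequality in \eqref{eq:lower} holds for all $f\in\cF_A$ with probability at
least $1-5e^{-H}$.

\step{Step 7. One distribution for all architectures.}
Put $H_0=nr_n^2$. There are at most $H_0^3$ admissible architectures with $H\le H_0$.
Each satisfies $S\log H_0\le2H_0$, as one sees by treating $S\le\sqrt{H_0}$ and
$S>\sqrt{H_0}$ separately. Since $\log n\le C\log H_0$, \eqref{eq:entropy} shows that
the union of these classes has a $1/n$-net with at most $e^{C_5H_0}$ elements.

Let $h^*(z,x)=bz$, with $b>0$ small. Let $\Psi\ne0$ be infinitely differentiable with
support in $(0,1)^k$. For a large constant $K_1$, put
$V=\lceil(K_1H_0)^{1/k}\rceil$ and $T=V^k$. Writing $\bar w$ for the first $k$
coordinates of $w$, define
\[
h_\omega(w)=h^*(w)+V^{-\beta}\sum_{j\in\{0,\dots,V-1\}^k}\omega_j\Psi(V\bar w-j),
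\qquad\omega_j\in\{-1,1\}.
\]
Scale $\Psi$ so that its derivatives up to order $\lceil\beta\rceil$ are small
relative to $b$. The bumps have disjoint supports, so $h_\omega$ lies in the H\"older
ball and $2\epsilon<g_{h_\omega}<1-2\epsilon$. Because $\beta\ge1$, it is also
nondecreasing in $z$. Hence $g_{h_\omega}\in\cP_k$, and
\[
\tau:=\|h_\omega-h^*\|_2=V^{-\beta}\|\Psi\|_2\asymp K_1^{-\beta/k}r_n .
\]

Fix any function $h$. On each of the $T$ cells, at least one of the two signs makes
the integral of $(h-h_\omega)^2$ at least $\tau^2/T$. For independent uniform signs,
Hoeffding's inequality therefore gives
\begin{equation}\label{eq:packing}
P_\omega\bigl(\|h-h_\omega\|_2\le\tau/2\bigr)\le e^{-T/8}.
\end{equation}
Choose $K_1>8C_5$, large enough also that $\tau^2\le c_2H_0/n$. By a union bound over
the net, some $h_\omega$ is at distance at least $\tau/2-1/n\ge\tau/4$ from every
admissible class with $H\le H_0$. Take this function as $h_0$. As $\phi'$ is bounded
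below on $[-F,F]$, every member of those classes has $\|g_h-g_0\|_2\ge cr_n$.

If instead $H_0<H\le c_0n$, the increasing function $h^*=b\rho(z)$ belongs to $\cH_A^-$
and satisfies \eqref{eq:close}. Step 6 gives $\|\hat g_n-g_0\|_2^2\ge c_2r_n^2$ for all
the maximizers in (b), or in (c), except with probability $5e^{-H_0}$. There are at
most $n^3$ such architectures, and a union bound proves (b) and (c).
\hfill$\square$

\medskip
The same proof applies to the Brier score $\Lambda(b,u)=-\{b-\phi(u)\}^2$, whose
integral over thresholds is, up to sign, the continuous ranked probability score
on the window. For this score $-E\zeta_h=\Delta(h)$, the derivative bounds of Step 4
hold, and the coefficient of $b$ in Step 5 is $2\phi(u)-1$.

\section{Convergence Rate for Several Networks}
\label{sec:many}

The perturbation in Step 5 acts on all thresholds at once. This suggests limiting
the range of thresholds that a network serves. We determine how much is gained
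by doing so.

Suppose that each subject has $m$ independent uniform examination times,
independent of $(X,Y)$, and let $m=\infty$ denote complete observation. Divide
$[0,1]$ into $Q$ equal blocks, where $Q$ is a power of two. For each block, keep the
subjects examined in it, restrict their schedules to it and renormalize them,
rescale the block to $[0,1]$, and compute the estimator of
Section~\ref{sec:method} over some class $\cH_A$. Different blocks may use different
architectures. Let $\hat g_{n,Q}$ be the function obtained by joining the $Q$ fits.

\begin{thm}\label{thm:many}
Let $1\le m\le\infty$ and $1\le Q\le n^{1/(2\beta+d-1)}$, and put
\[
n'=n\min(1,m/Q),\qquad
r=\max\bigl\{(Qn')^{-\beta/(2\beta+d)},\,(n')^{-\beta/(2\beta+d-1)}\bigr\}.
\]
Each of the following bounds holds with probability tending to one, uniformly in
$m$ and $Q$.
\begin{enumerate}
\item[(a)] If all blocks use admissible architectures with $H\asymp n'r^2$, then
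$d_\mu(\hat g_{n,Q},g_0)\le Cr$, uniformly over $g_0\in\cP_d$. Here $C$ also depends on
the constants in $H\asymp n'r^2$.
\item[(b)] For some $g_0\in\cP_d$, depending on $(n,m,Q)$, we have
$d_\mu(\hat g_{n,Q},g_0)\ge cr$ simultaneously for all choices of admissible
architectures with $H\le cn'$ and all maximizers.
\end{enumerate}
\end{thm}

For $m\ge Q$ the rate is $(nQ)^{-\beta/(2\beta+d)}$, so examinations beyond the number
of networks do not improve it. At $Q\asymp n^{1/(2\beta+d-1)}$ it becomes
$n^{-\beta/(2\beta+d-1)}$. No estimator does better with complete data, since the
members of $\cP_d$ that are constant in $z$ form a binary regression model in $d-1$
variables \citep{stone}. Within this family of estimators, order
$n^{1/(2\beta+d-1)}$ networks are thus necessary and sufficient for the minimax rate.

\medskip
{\em Proof.}
A subject is kept for a given block with probability $1-(1-1/Q)^m$, which lies
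between $n'/(2n)$ and $n'/n$. Also $n'\ge n/Q\ge n^{2/3}$. The number $n_j$ kept for
block $j\in\{0,\dots,Q-1\}$ therefore lies in $[n'/4,2n']$, except with probability
$2e^{-cn'}$. Conditionally on which subjects are kept for this block, their
rescaled observations are independent and follow the model of
Section~\ref{sec:method}, with the same $\mu$ and with target $g_0\{(j+z)/Q,x\}$. We
apply Steps 1--6 to each block with sample size $n_j$. The overall squared error is
the average of the $Q$ rescaled squared errors, and $d_\mu$ is equivalent to the
Lebesgue $L_2$ distance.

Define
\[
T(V)=V^{d-1}\max(1,V/Q),\qquad H_0=n'r^2 .
\]
At $V=r^{-1/\beta}$, the numbers $V^{2\beta+d-1}$ and $V^{2\beta+d}/Q$ are both at most
$n'$, and one of them equals $n'$. Hence
\begin{equation}\label{eq:cells}
T(r^{-1/\beta})=H_0,\qquad T(sV)\ge sT(V)\quad\text{for }s\ge1,
\end{equation}
where the second relation uses $d\ge2$. Moreover $H_0\ge(n')^{1/(2\beta+1)}$. Thus
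capacities of order $H_0$ or more exceed $n_j^\alpha$ for large $n$, and
$\log n\le C\log H_0$.

For (a), let $\Pi_i$ cut each covariate into $2^i$ pieces and rescaled time into
$\max(1,2^i/Q)$ pieces. Then $|\Pi_i|=T(2^i)$. In the original coordinates all sides
of a cell have length at most $2^{-i}$, so Taylor polynomials satisfy the hypothesis
of Step 3. Since $J\asymp H_0$, \eqref{eq:approx} and \eqref{eq:cells} give $a\le Cr$.
By \eqref{eq:upper}, the squared error on a block is at most $Cr^2$, except with
probability $2e^{-cH_0}$. A union bound over the blocks proves (a).

For (b), let $V$ be the power of two with
$K_1r^{-1/\beta}\le V<2K_1r^{-1/\beta}$, where $K_1$ is a large constant. Add signed
bumps of width $1/V$ and height of order $V^{-\beta}$ to $bz$, as in Step 7. If
$V\ge Q$, use bumps in all $d$ coordinates and repeat the same signs in every block.
If $V<Q$, use bumps in the $d-1$ covariates only. In both cases the resulting
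distribution function lies in $\cP_d$. Each rescaled block contains
$T(V)\ge K_1H_0$ bumps with independently selectable signs, and their sum has $L_2$
norm $\tau\asymp K_1^{-\beta}r$.

Apply \eqref{eq:packing} with a union bound over the $Q$ blocks and over the
$1/n$-net of all admissible classes with $H\le H_0$. For large $K_1$ and $n$,
\[
Q\exp\{C_5H_0-T(V)/8\}<1 .
\]
Some choice of signs therefore keeps the target at distance at least $cr$ from all
these classes on every block. On block $j$, the function $h^*(z,x)=b(j+z)/Q$ is at
distance $\tau$ from the rescaled $h_0$. For large $K_1$, it satisfies
\eqref{eq:close} with sample size $n_j$ whenever $H>H_0$. By \eqref{eq:lower}, all
maximizers with $H_0<H\le cn'$ have squared error at least $cr^2$ on that block. The
total exceptional probability, over blocks and architectures, is at most
$Q(2e^{-cn'}+5n^3e^{-H_0})$, which tends to zero. Averaging over the blocks
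proves (b).
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2019)]{bartlett}
Bartlett, P.~L., Harvey, N., Liaw, C. and Mehrabian, A. (2019).
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural
networks. {\em Journal of Machine Learning Research}, 20(63), 1--17.

\bibitem[Birg\'e and Massart(1993)]{birge}
Birg\'e, L. and Massart, P. (1993).
Rates of convergence for minimum contrast estimators.
{\em Probability Theory and Related Fields}, 97, 113--150.

\bibitem[Chai et~al.(2026)]{chai}
Chai, J., Fan, J. and Gu, Y. (2026).
Neural generative distributional regression. arXiv:2605.02062.

\bibitem[Fan et~al.(2024)]{fan}
Fan, J., Gu, Y. and Zhou, W.-X. (2024).
How do noise tails impact on deep ReLU networks?
{\em The Annals of Statistics}, 52, 1845--1871.

\bibitem[Kur and Rakhlin(2021)]{kur}
Kur, G. and Rakhlin, A. (2021).
On the minimal error of empirical risk minimization. arXiv:2102.12066.

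\bibitem[Lu et~al.(2021)]{lu}
Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021).
Deep network approximation for smooth functions.
{\em SIAM Journal on Mathematical Analysis}, 53, 5465--5506.

\bibitem[Madrid Padilla et~al.(2025)]{padilla}
Madrid Padilla, C.~M., Madrid Padilla, O.~H. and Chatterjee, S. (2025).
Risk bounds for distributional regression. arXiv:2505.09075.

\bibitem[Nagler(2026)]{nagler}
Nagler, T. (2026).
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693.

\bibitem[Ou and B\"olcskei(2024)]{ou}
Ou, W. and B\"olcskei, H. (2024).
Covering numbers for deep ReLU networks with applications to function
approximation and nonparametric regression. arXiv:2410.06378.

\bibitem[Plancade(2011)]{plancade}
Plancade, S. (2011).
Estimation of conditional cumulative distribution function from current status
data. arXiv:1110.5927.

\bibitem[Schmidt-Hieber(2020)]{sh}
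Schmidt-Hieber, J. (2020).
Nonparametric regression using deep neural networks with ReLU activation function.
{\em The Annals of Statistics}, 48, 1875--1897.

\bibitem[G.~Shen et~al.(2022)]{gshen}
Shen, G., Jiao, Y., Lin, Y., Horowitz, J.~L. and Huang, J. (2022).
Estimation of non-crossing quantile regression process with deep ReQU neural
networks. arXiv:2207.10442.

\bibitem[Z.~Shen et~al.(2022)]{zshen}
Shen, Z., Yang, H. and Zhang, S. (2022).
Optimal approximation rate of ReLU networks in terms of width and depth.
{\em Journal de Math\'ematiques Pures et Appliqu\'ees}, 157, 101--135.

\bibitem[Siegel(2023)]{siegel}
Siegel, J.~W. (2023).
Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov
spaces. {\em Journal of Machine Learning Research}, 24(357), 1--52.

\bibitem[Stone(1982)]{stone}
Stone, C.~J. (1982).
Optimal global rates of convergence for nonparametric regression.
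{\em The Annals of Statistics}, 10, 1040--1053.

\bibitem[Sun(2006)]{sun}
Sun, J. (2006).
{\em The Statistical Analysis of Interval-censored Failure Time Data}.
Springer, New York.

\bibitem[Wu and Zhou(2026)]{wuzhou}
Wu, Y. and Zhou, T. (2026).
Convergence rates for neural-network estimation with current-status data.
arXiv:2606.10119.

\bibitem[Zhou et~al.(2021)]{zhou}
Zhou, T., Li, Y., Wu, Y. and Carlson, D. (2021).
Estimating uncertainty intervals from collaborating networks.
{\em Journal of Machine Learning Research}, 22(257), 1--47.

\end{thebibliography}
\end{document}
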